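# Decoupling at Every Weight: The Common Structure of the Kronecker Error in Neural Network Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

The layer-wise Hessian of a neural network has the form $H=\mathbb E[M\otimes xx^\top]$. The decoupling conjecture of Wu et al., like K-FAC, replaces it by $\hat H=\mathbb E[M]\otimes\mathbb E[xx^\top]$. We determine the structure of the relative error at arbitrary weights. We assume that the layer input is concentrated, and we ask only a mild growth bound of the network above the layer. Up to a term that vanishes in normalized trace norm, the error is the partial transpose of the outlier part of the whitened Hessian. For square layers, it follows that the possible limiting spectra of $\hat H^{-1}H$ are exactly the laws on $[0,2]$ that are symmetric about $1$. For a layer with $n$ inputs and $o(n^k)$ outputs, almost all eigenvalues are at most $k+o(1)$, and each of these thresholds is sharp. The spectral laws also hold on the training set, uniformly over all upper networks of bounded leverage. For a square layer, the sample size only has to be large compared with the parameter count of that one layer.

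## 1 Introduction

Many methods that use the curvature of a neural network rest on the same approximation. They treat the input of a layer as independent of the Hessian with respect to its output, which turns the layer-wise Hessian into a Kronecker product. Wu et al. (2020) called this the *decoupling conjecture*. They used it to explain several features of Hessian eigenspaces and to improve PAC-Bayes bounds. Their proof concerns the top $c-1$ eigenspace, where $c$ is the number of classes, for a randomly initialized two-layer network whose input dimension is much larger than its width. They left open why such structure survives training.

The two factors are far from independent, since one is usually a function of the other. Training also destroys the randomness of the weights on which a proof at initialization depends. This leads to our question:

> *How wrong can decoupling be when the weights are arbitrary?*

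We show that the error always has the same form, whatever the depth, activation function, convex loss or training algorithm.

### 1.1 Outline

**Structure of the error:** In Section 3 we define the error relative to the Kronecker product, so that every direction counts equally. Consider a layer with $n$ inputs and $m$ outputs. In Section 4 we prove that the whitened Hessian has at most $m$ outliers among its $mn$ eigenvalues, and that the partial transpose of these outliers accounts for the error in the rest of the spectrum (Theorem 4.3).

**Implications on the eigenspectrum:** Without damping, the limiting spectrum of $\hat H^{-1}H$ obeys the following laws (Theorems 4.1 and 4.2).

| Output dimension | Limiting spectrum | Sharpness |
|---|---|---|
| $m=o(n)$ | point mass at $1$ | can fail for $m\le\alpha n$, any $\alpha>0$ |
| $m\le n^{1+o(1)}$ | in $[0,2]$, symmetric about $1$ | every such law occurs with $m=n$ |
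| $m=o(n^k)$ | in $[0,k]$ | can fail for $m\le\alpha n^k$, any $\alpha>0$ |

The first row contains the dimensions studied by Wu et al. In that regime, decoupling is asymptotically exact in almost every direction, at every stage of training.

**Training set and applications:** In Section 5 we transfer these laws to the sample on which the network was trained. In Section 6 we apply them to PAC-Bayes posteriors, the full Gauss–Newton matrix and data with separated classes.

### 1.2 Related Works

**Accuracy of Kronecker factorization:** The approximation goes back to Heskes (2000) and to K-FAC (Martens and Grosse, 2015), where its entrywise error is expressed through cumulants. It is exact for deep linear networks with squared loss (Bernacchia et al., 2018). Karakida and Osawa (2020) study K-FAC dynamics in wide networks, and Benzing (2022) finds that K-FAC updates can differ greatly from exact second-order updates. Lugherini and Hosseini (2026) give an exact algebraic decomposition of the error and measure its terms. We know of no earlier theorem that identifies the error, or bounds it by a universal constant, in nonlinear networks with arbitrary weights.

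**Theoretical analysis of Hessian spectra:** The closest spectral results are those of Pennington and Worah (2018) and Benigni and Paquette (2025), who compute limiting Fisher and tangent kernel spectra of random two-layer networks. If the input and the backpropagated gradient are jointly centered Gaussian, Wick's formula already produces a rank-one term and its partial transpose. Theorem 4.3 shows that a structure of this kind is present with no Gaussianity or smoothness of the gradient. Outliers during the training of shallow networks are studied by Ben Arous et al. (2024) and Montanari and Wang (2026).

**Techniques:** Lemma A.2 and its proof are due to Huang and Tropp (2021), following Aoun et al. (2020). Iterating such an inequality for quadratic polynomials is an idea of Haagerup and Pisier (1993); see also Bandeira et al. (2025). The thresholds $n^k$ were suggested by Macaulay's (1927) theorem on multiplying a space of polynomials by linear forms. Section 5 uses Maurey's sampling argument (Pisier, 1981), sample compression (Littlestone and Warmuth, 1986), and the gain of a factor $n$ from concentration exploited by Bubeck and Sellke (2021).

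## 2 Preliminaries and Notations

**Basic notations:** We write $|v|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. For symmetric $S$, the matrices $|S|$ and $S_+$ are defined spectrally. A *limit law* of a sequence of matrices is a subsequential weak limit of their empirical eigenvalue distributions. We identify $\mathbb R^m\otimes\mathbb R^n$ with $m\times n$ matrices through $\operatorname{vec}(uv^\top)=u\otimes v$.

**Hessians:** Fix a fully connected layer $z=Wx+b$ with $x\in\mathbb R^n$ and $z\in\mathbb R^m$. Let $J$ be the Jacobian of the network output with respect to $z$, and let $\ell$ be a convex loss. The *output Hessian* is $M=J^\top(\nabla^2\ell)J\succeq0$. Set
$$H=\mathbb E[M\otimes xx^\top],\qquad \hat H=\mathbb E[M]\otimes\mathbb E[xx^\top].$$
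For ReLU networks, $H$ is the layer-wise Hessian of Wu et al. In general it is a block of the Gauss–Newton matrix. Our proofs allow $M$ to be any random positive semidefinite matrix, jointly distributed with $x$. Expectations are over the data distribution, and $\mathbb E_N$ denotes an average over $N$ samples.

**Definition 2.1 (Partial transpose and partial trace).** For $B=\sum_{a,b=1}^nB_{ab}\otimes e_ae_b^\top$ with $m\times m$ blocks $B_{ab}$, let
$$B^\Gamma=\sum_{a,b}B_{ba}\otimes e_ae_b^\top,\qquad \operatorname{tr}_2B=\sum_aB_{aa}.$$

**Definition 2.2 (Concentration).** A random vector $x$ has *Poincaré constant* $\kappa$ if $\operatorname{Var}f(x)\le\kappa\,\mathbb E|\nabla f(x)|^2$ for all locally Lipschitz $f$, where $|\nabla f|$ is the local Lipschitz constant. It has *log-Sobolev constant* $\kappa$ if $\operatorname{Ent}(f(x)^2)\le2\kappa\,\mathbb E|\nabla f(x)|^2$ for all such $f$.

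A $\Lambda$-Lipschitz map multiplies either constant by at most $\Lambda^2$. Every layer therefore inherits concentration from the data.

## 3 Relative Form of the Decoupling Conjecture

Wu et al. measure the error in spectral norm. An elementary estimate shows that this norm is small as soon as the mean of the input dominates.

**Proposition 3.1.** Let $x$ have Poincaré constant $\kappa_0$, and put $\eta=3\kappa_0(\mathbb E\|M\|^2)^{1/2}/\|\hat H\|$. Then $\|H-\hat H\|\le(\eta+2\sqrt\eta)\|\hat H\|$.

*Proof.* Take $\|V\|_F=1$, and write $u=V\mathbb Ex$ and $w=V(x-\mathbb Ex)$. The quadratic form of $H-\hat H$ at $\operatorname{vec}V$ is
$$\mathbb E[w^\top Mw]-\langle\mathbb EM,\mathbb Eww^\top\rangle+2\,\mathbb E[u^\top Mw].$$
The Poincaré inequality gives $\mathbb E|w|^2\le\kappa_0$ and $\operatorname{Var}|w|^2\le4\kappa_0^2$. Hence $\mathbb E[w^\top Mw]$ and $\langle\mathbb EM,\mathbb Eww^\top\rangle$ both lie in $[0,\eta\|\hat H\|]$. For the last term, use Cauchy–Schwarz and $u^\top\mathbb E[M]u\le\|\hat H\|$. ∎

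After a ReLU, $|\mathbb Ex|^2$ typically has order $n$, and $\|\hat H\|\ge\|\mathbb EM\|\,|\mathbb Ex|^2$. This large value comes from the $m$ directions $\mathbb R^m\otimes\mathbb Ex$, so the estimate says little about the other $mn-m$. Preconditioning and PAC-Bayes bounds use all directions, and they call for a relative error.

**Definition 3.2 (Relative decoupling error).** Choose positive definite matrices $A\succeq\mathbb E[M]$ and $X\succeq\mathbb E[xx^\top]$. The *whitened Hessian* and the *relative error* are
$$\tilde H=(A\otimes X)^{-1/2}H(A\otimes X)^{-1/2},\qquad \Delta=(A\otimes X)^{-1/2}(H-\hat H)(A\otimes X)^{-1/2}.$$

K-FAC uses the damped factors $A=\mathbb E[M]+\lambda' I$ and $X=\mathbb E[xx^\top]+\lambda I$. In the *undamped* case $\lambda=\lambda'=0$, the matrix $\tilde H=I+\Delta$ has the same eigenvalues as $\hat H^{-1}H$. In all cases $0\preceq\tilde H\preceq I+\Delta$.

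## 4 Hessian Structure for Arbitrary Weights

**Problem setting and notations.** Let $\tilde x=X^{-1/2}x$ and $\tilde M=A^{-1/2}MA^{-1/2}$. We make two assumptions, with $\kappa,\beta\ge1$ and an integer $d\ge0$.

- **(P)** $\tilde x$ has Poincaré constant $\kappa$.
- **(G)** $\operatorname{tr}\tilde M\le\beta(1+|\tilde x|^2)^d$ almost surely.

Our bounds depend on the quantity
$$L=C_d\,\kappa\log^3(2\kappa\beta mn),$$
where $C_d$ is a sufficiently large constant depending only on $d$. A sequence of layers with $n\to\infty$ is *tame* if $d$ is fixed and $L=n^{o(1)}$.

In the first layer, (P) holds without damping. We have $\kappa=O(1)$ for Gaussian data of any covariance and for the rectified Gaussian data of Wu et al., and $\kappa=O(\log n)$ for all log-concave data (Klartag, 2023). For a hidden layer, suppose the data have Poincaré constant $\kappa_0$ and the layers below form a $\Lambda$-Lipschitz map. Then (P) holds with $\kappa=\max\{1,\kappa_0\Lambda^2/\lambda\}$.

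The network above the layer enters only through $\log\beta$. For cross-entropy loss, (G) holds with $d=0$ and $\beta=\max\{1,\sup\|J\|^2/\lambda'\}$. Tameness thus allows both $\|J\|$ and $1/\lambda'$ to be as large as $\exp(n^{o(1)})$.

**Theorem 4.1 (Symmetry).** Along a tame sequence with $m\le n^{1+o(1)}$, the eigenvalue distributions of $\Delta$ are tight, and every limit law is supported on $[-1,1]$ and symmetric about $0$.

Conversely, every symmetric law on $[-1,1]$ is the limit for some undamped tame sequence of first layers of ReLU networks, with $m=n$, Gaussian data and squared loss.

Thus, outside a vanishing fraction of directions, the Kronecker product underestimates curvature by a factor of at most $2+o(1)$. Its overestimates mirror its underestimates, and no other constraint on the limiting spectrum holds in general.

**Theorem 4.2 (Width thresholds).** For every integer $k\ge1$,
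$$\frac1{mn}\operatorname{tr}\big(|\Delta|-(k-1)I\big)_+\le C_{k,d}\,L\left(\frac m{n^k}\right)^{1/(3^k-1)}.\tag{1}$$
Along every tame sequence with $m=o(n^k)$, the left side tends to $0$.

Conversely, for every $\alpha>0$ there is an undamped tame sequence of first layers of ReLU networks with $m\le\alpha n^k$, in which a fixed positive fraction of the eigenvalues of $\hat H^{-1}H$ are at least $k+1-o(1)$.

By Markov's inequality, the fraction of eigenvalues of $\tilde H$ above $k+\epsilon$ is at most $1/\epsilon$ times the left side of (1). The converse for $k-1$ shows that the constant $k$ cannot be lowered when $k\ge2$.

Both theorems come from a formula for the error. If $(\lambda_j,v_j)$ are the eigenpairs of $\tilde H$, define its *outlier part* above $t$ as $Q_t=\sum_{\lambda_j>t}\lambda_jv_jv_j^\top$.

**Theorem 4.3 (The outliers determine the error).** For all $m,n$ and all $t\ge L$,
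$$\operatorname{tr}Q_t\le Lm,\qquad \|\Delta-Q_t^\Gamma\|_1\le3m\sqrt{nLt}.$$
In particular, $Q_L$ has rank at most $m$, and $\frac1{mn}\|\Delta-Q_L^\Gamma\|_1\le3L/\sqrt n$.

**Remark.** The rate $n^{-1/2}$ is optimal. Take standard Gaussian $x$, and let $M=2I$ when $|x|$ exceeds its median and $M=0$ otherwise. Then $Q_L=0$ and $\Delta=\delta I$ with $\delta\asymp n^{-1/2}$.

Some assumption on the input is also necessary. If $x$ is uniform on $\{\sqrt n\,e_a\}$ and $M=xx^\top$, then $\hat H=I$, while $H$ has rank $n$.

**Proof sketch.** The complete proofs are in Appendices A and B. There are three steps.

**(1) Only a few directions can detect the error.** Matrix concentration shows that a test matrix $B$ with $\|B\|\le1$ correlates with $\Delta$ only if $B^\Gamma$ has large eigenvalues. There are few of these, because $\|B^\Gamma\|_F=\|B\|_F$. Since $\Delta=\Delta^\Gamma$, they act on $\Delta$ as a low-rank test, which sees only the outliers. This gives Theorem 4.3.

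**(2) The outliers define a smaller instance.** The outliers that matter have size about $n$, so there are about $m/n$ of them. Their eigenvectors give orthonormal random variables $f_1,\dots,f_r$, and $(ff^\top,x)$ again satisfies (P) and (G). If most of its whitened spectrum is below $k-1$, then most of the spectrum of $|Q_t^\Gamma|$ is below $k-1$. Induction gives Theorem 4.2. The induction needs the freedom to take $M$ arbitrary.

**(3) Odd moments vanish.** The operator $Q_t^\Gamma$ is a sum of $r$ maps $Y\mapsto VY^\top V$. A product of an odd number of them still contains a transpose, so its trace has order $m$ rather than $mn$. When $r=n^{o(1)}$, this gives Theorem 4.1.

## 5 Hessian Structure on the Training Set

After training, the output Hessians $M_1,\dots,M_N$ depend on the entire sample. We allow them to be chosen adversarially after the sample is drawn.

For each $n$, let $\mathcal F$ be a finite family of maps from the data to $\mathbb R^n$, fixed in advance. It lists the possible lower parts of the network. Fix a damping level $\lambda\ge0$, which may depend on $n$.

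**Theorem 5.1.** Let $\kappa,K\ge1$ be constants. Suppose that $(\mathbb E[xx^\top]+\lambda I)^{-1/2}x$ has log-Sobolev constant $\kappa$ for every $x\in\mathcal F$. Draw $N$ independent samples, where
$$\frac N{m(m+n)}\to\infty,\qquad \log|\mathcal F|=o(nN).$$
Almost surely, the following holds for every sequence of choices of $x\in\mathcal F$, of $M_1,\dots,M_N\succeq0$, and of positive definite $A\succeq\mathbb E_N[M]$ with
$$\max_i\operatorname{tr}(A^{-1}M_i)\le Km.\tag{2}$$
Let $\Delta_N$ be the relative error formed from sample averages, with $X=\mathbb E_N[xx^\top]+\lambda I$ assumed invertible.

1. If $m=o(n^k)$, the eigenvalue distributions of $\Delta_N$ are tight, and every limit law is supported on $[-(k-1),k-1]$.
2. If $m\le n^{1+o(1)}$, every limit law is symmetric about $0$.

The leverage scores $\operatorname{tr}(A^{-1}M_i)$ always average to at most $m$. Condition (2) prevents a few examples from carrying all the curvature.

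The size of the upper network does not appear, so it may be arbitrarily overparameterized. For the first layer, $|\mathcal F|=1$. For a hidden layer, the weights below may be any that satisfy a fixed Lipschitz bound and are stored in $o(nN)$ bits.

When $m=O(n)$, the sample size requirement is $N\gg mn$. This scale cannot be lowered. If the $M_i$ have rank one and $N\le mn/3$, then at least two thirds of the eigenvalues of the undamped $\Delta_N$ equal $-1$. The proof of the theorem is in Appendix C.

## 6 Applications to PAC-Bayes Posteriors and the Full Network

**Posteriors in the Kronecker eigenbasis.** Wu et al. use Gaussian posteriors that are diagonal in the eigenbasis of $\hat H$. Such posteriors barely see the error, even when $\Delta$ is large.

**Corollary 6.1.** For all $m,n$ and all orthonormal bases $(u_i)$ of $\mathbb R^m$ and $(w_a)$ of $\mathbb R^n$,
$$\frac1{mn}\sum_{i,a}\big|(u_i\otimes w_a)^\top\Delta\,(u_i\otimes w_a)\big|\le\frac L{\sqrt n}.$$

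*Proof.* Apply Lemma A.3 to $B=\sum_{i,a}\pm\,u_iu_i^\top\otimes w_aw_a^\top$, which satisfies $B^\Gamma=B$ and $B^2=I$. ∎

Take the damped K-FAC factors, and let $\Sigma\preceq\rho(A\otimes X)^{-1}$ be a posterior covariance that is diagonal in their product eigenbasis. The second-order loss increase $\frac12\operatorname{tr}(H\Sigma)$ then differs from $\frac12\operatorname{tr}(\hat H\Sigma)$ by at most $\frac12\rho Lm\sqrt n$. Likewise, the eigenvalue corrections of George et al. (2018) have average size at most $L/\sqrt n$ relative to the damped K-FAC eigenvalues.

**The full Gauss–Newton matrix.** Stack the inputs of all layers into $x$ and their outputs into $z$. The Gauss–Newton matrix $G$ of all the weights is a principal submatrix of $\mathbb E[M\otimes xx^\top]$. Let $\hat G$ be the same submatrix of $A\otimes X$. Without damping, this is the blockwise approximation of Martens and Grosse, including the cross-layer blocks.

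By the min–max principle, the $j$-th largest eigenvalue of $\hat G^{-1}G$ is at most that of $\tilde H$. Suppose the depth is fixed and at least two, the input and hidden widths are comparable, the output is no wider, and the stacked pair is tame. Then all but a vanishing fraction of the eigenvalues of $\hat G^{-1}G$ are at most $2+o(1)$.

**Separated classes.** Suppose that $m=o(n^2)$ and that tameness holds only conditionally on each of a bounded number of classes $y$, with probabilities $\pi_y$. Apply Theorem 4.2 to each class and intersect the resulting subspaces. This gives $H\preceq(2+o(1))\sum_y\pi_yA_y\otimes X_y$ on a subspace of codimension $o(mn)$, which is a guarantee for the class-wise factorization proposed by Papyan (2020).

## 7 Limitations and Conclusions

We identified the relative error of decoupling at arbitrary weights, classified its limiting spectra for square layers, and found the exact width thresholds for its upper edge. These laws persist through training because they use almost nothing about the weights.

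Theorems 4.1 and 4.2 allow a vanishing fraction of exceptional directions, and a particular gradient may lie in them. With damping, they say little about directions whose curvature is far below the damping level. In hidden layers, the lower network must preserve concentration. We do not treat weight sharing, and we do not explain the low rank of $\mathbb E[M]$ itself. We also do not know whether symmetry holds in the whole range $m=o(n^2)$.

## References

- R. Aoun, M. Banna, P. Youssef. Matrix Poincaré inequalities and concentration. *Adv. Math.*, 2020.
- A. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. *STOC*, 2025.
- G. Ben Arous, R. Gheissari, J. Huang, A. Jagannath. High-dimensional SGD aligns with emerging outlier eigenspaces. *ICLR*, 2024.
- L. Benigni, E. Paquette. Eigenvalue distribution of the neural tangent kernel in the quadratic scaling. arXiv:2508.20036, 2025.
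- F. Benzing. Gradient descent on neurons and its link to approximate second-order optimization. *ICML*, 2022.
- A. Bernacchia, M. Lengyel, G. Hennequin. Exact natural gradient in deep linear networks and its application to the nonlinear case. *NeurIPS*, 2018.
- S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
- T. George, C. Laurent, X. Bouthillier, N. Ballas, P. Vincent. Fast approximate natural gradient descent in a Kronecker-factored eigenbasis. *NeurIPS*, 2018.
- U. Haagerup, G. Pisier. Bounded linear operators between C\*-algebras. *Duke Math. J.*, 1993.
- T. Heskes. On "natural" learning and pruning in multilayered perceptrons. *Neural Comput.*, 2000.
- D. Huang, J. Tropp. From Poincaré inequalities to nonlinear matrix concentration. *Bernoulli*, 2021.
- R. Karakida, K. Osawa. Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. *NeurIPS*, 2020.
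- B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, 2023.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- B. Lugherini, M. S. Hosseini. Algebraic decomposition of the Fisher matrix: where Kronecker approximations lose information. arXiv:2612.20195, 2026.
- F. S. Macaulay. Some properties of enumeration in the theory of modular systems. *Proc. London Math. Soc.*, 1927.
- J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.
- A. Montanari, Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434, 2026.
- V. Papyan. Traces of class/cross-class structure pervade deep learning spectra. *JMLR*, 2020.
- J. Pennington, P. Worah. The spectrum of the Fisher information matrix of a single-hidden-layer neural network. *NeurIPS*, 2018.
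- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Y. Wu, X. Zhu, C. Wu, A. Wang, R. Ge. Dissecting Hessian: understanding common structure of Hessian in neural networks. arXiv:2010.04261, 2020.

## A Main Proof

This appendix proves Theorem 4.3 and the direct parts of Theorems 4.1 and 4.2.

### A.1 Preliminaries

We drop the tildes. Thus $\mathbb EM\preceq I$, $\mathbb Exx^\top\preceq I$, $0\preceq\hat H\preceq I$ and $\Delta=H-\hat H=\Delta^\Gamma$. In particular $|\mathbb Ex|\le1$.

The Poincaré inequality gives $\big\||x|\big\|_{L^q}\le\sqrt n+Cq\sqrt\kappa$ (Ledoux, 2001). We can therefore fix an integer $p\equiv2\pmod4$ with $p=O_d(\log(2\kappa\beta mn))$ such that
$$4mn\le e^p,\qquad \beta\,\big\|(1+|x|^2)^{d+1}\big\|_{L^2}\le e^p.$$
We choose $C_d$ so that $L\ge C\kappa p^3$ for a sufficiently large absolute constant $C$.

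Suppose $Y,Z\ge0$ are random variables with $\|Y\|_{L^2}\le e^p$ and $\mathbb EY\le y$, where $y\ge1$. Hölder's inequality and interpolation give
$$\mathbb E[YZ]\le\|Y\|_{L^1}^{1-2/p}\,\|Y\|_{L^2}^{2/p}\,\|Z\|_{L^p}\le e^2y\,\|Z\|_{L^p}.\tag{3}$$

We also use a standard **stability fact**. For symmetric matrices of size $s\to\infty$, tightness and limit laws are preserved by each of the following operations:

- adding a symmetric matrix of trace norm $o(s)$;
- adding a symmetric matrix of rank $o(s)$;
- multiplying on both sides by $T^{1/2}$, or by $T^{-1/2}$, where $T\succ0$ and $\|T-I\|_1=o(s)$.

The first two follow from Lidskii's inequality and interlacing. For the third, $T^{\pm1/2}$ is within $o(1)$ of $I$ in spectral norm after a change of rank $o(s)$, and the min–max principle applies.

**Lemma A.1.** The map $\Gamma$ is a self-adjoint involution for the Frobenius inner product, and it preserves symmetry. Moreover:

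1. $\operatorname{tr}_2((B^\Gamma)^2)=\operatorname{tr}_2(B^2)$.
2. If $Q=\operatorname{vec}(V)\operatorname{vec}(V)^\top$, then $Q^\Gamma$ is the map $Y\mapsto VY^\top V$, and $\operatorname{tr}_2Q=VV^\top$.
3. If $Q\succeq0$, then $\pm Q^\Gamma\preceq(\operatorname{tr}_2Q)\otimes I$.

*Proof.* The first sentence is immediate from the definition. Both sides of item 1 equal $\sum_{a,b}B_{ab}B_{ba}$. Item 2 follows from $Q_{ab}=(Ve_a)(Ve_b)^\top$. By linearity it suffices to prove item 3 for rank-one $Q$, where it reads $|\operatorname{tr}((V^\top Y)^2)|\le\|V^\top Y\|_F^2$. ∎

### A.2 Concentration of Matrix Polynomials

**Lemma A.2 (Huang and Tropp).** Let $F$ be a polynomial in $x$ with values in symmetric matrices of size at most $e^p$, and let $G=\sum_a(\partial_aF)^2$. Then
$$\big\|\,\|F-\mathbb EF\|\,\big\|_{L^p}\le e\sqrt\kappa\,p\,\big\|\,\|G\|^{1/2}\big\|_{L^p}.$$

*Proof.* The integer $q=p/2$ is odd. Let $Y=F(x)-F(x')$, where $x'$ is an independent copy of $x$. By symmetry, $\mathbb EY^q=0$. The pair $(x,x')$ has Poincaré constant $\kappa$. Applying this to each entry of $Y^q$ gives
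$$\mathbb E\operatorname{tr}Y^{2q}\le\kappa\sum_\partial\mathbb E\|\partial(Y^q)\|_F^2,$$
where the sum is over the $2n$ partial derivatives.

In an eigenbasis of $Y$ with eigenvalues $y_i$, we have $(\partial(Y^q))_{ij}=(\partial Y)_{ij}\sum_{l=0}^{q-1}y_i^ly_j^{q-1-l}$. Hence $\|\partial(Y^q)\|_F^2\le2q^2\operatorname{tr}(Y^{2q-2}(\partial Y)^2)$. Since $\sum_\partial(\partial Y)^2=G(x)+G(x')$, Hölder's inequality gives
$$\mathbb E\operatorname{tr}Y^{2q}\le4\kappa q^2\,(\mathbb E\operatorname{tr}Y^{2q})^{1-1/q}\,(\mathbb E\operatorname{tr}G^q)^{1/q}.$$
Thus $(\mathbb E\operatorname{tr}Y^p)^{1/p}\le\sqrt\kappa\,p\,(\mathbb E\operatorname{tr}G^q)^{1/p}$. Conclude with Jensen's inequality and $\operatorname{tr}G^q\le e^p\|G\|^q$. ∎

Let $T_1,\dots,T_n$ be matrices of the same shape, whose two dimensions sum to at most $e^p$. Put $v^2=\max\{\|\sum_aT_aT_a^\top\|,\|\sum_aT_a^\top T_a\|\}$. The mean of $\sum_ax_aT_a$ has norm at most $|\mathbb Ex|\,v\le v$. Applying Lemma A.2 to the symmetric dilation gives
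$$\Big\|\,\big\|\textstyle\sum_ax_aT_a\big\|\,\Big\|_{L^p}\le4\sqrt\kappa\,p\,v.\tag{4}$$

**Lemma A.3.** For every symmetric $B$ on $\mathbb R^m\otimes\mathbb R^n$,
$$|\langle\Delta,B\rangle|\le\tfrac12Lm\,\max\big\{\|B\|,\ \|B^\Gamma\|,\ \|\operatorname{tr}_2(B^2)\|^{1/2}\big\}.$$

*Proof.* Call the maximum $\sigma$, and let $F(x)=\sum_{a,b}x_ax_bB_{ab}$. Then $\langle\Delta,B\rangle=\mathbb E\langle M,F-\mathbb EF\rangle$. By (3) with $Y=\operatorname{tr}M$,
$$|\langle\Delta,B\rangle|\le e^2m\,\big\|\,\|F-\mathbb EF\|\,\big\|_{L^p}.$$

Let $S=B+B^\Gamma$, so that $\partial_aF=\sum_bx_bS_{ab}$. Let $T_b$ be the $mn\times m$ matrix obtained by stacking $S_{1b},\dots,S_{nb}$. Then $\|G\|^{1/2}=\|\sum_bx_bT_b\|$.

Up to a reordering of coordinates, $\sum_bT_bT_b^\top=S^2$. Also $\sum_bT_b^\top T_b=\operatorname{tr}_2(S^2)$. Since $S^2\preceq2B^2+2(B^\Gamma)^2$, Lemma A.1 shows that both matrices have norm at most $4\sigma^2$. Lemma A.2 and (4) now give $|\langle\Delta,B\rangle|\le8e^3\kappa p^2m\sigma$. ∎

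### A.3 Total Mass of the Outliers

**Lemma A.4.** Let $h\in\mathbb R^s$ be jointly distributed with $x$. Suppose $2s\le e^p$, $\mathbb Ehh^\top\preceq I$ and $\big\||h|^2\big\|_{L^2}\le e^p$. Then
$$\sum_a\big\|\mathbb E[x_ahh^\top]\big\|_F^2\le C\kappa p^3s.$$

*Proof.* Put $T_a=\mathbb E[x_ahh^\top]$ and $S=\sum_aT_a^2$. We must bound $\operatorname{tr}S$. Cauchy–Schwarz gives $\|T_a\|\le e^p$, so $\|S\|\le ne^{2p}\le2^{5p}$.

Let $P_0$ be the spectral projection of $S$ for $[0,1]$, and let $P_j$ be the one for $(2^{j-1},2^j]$, where $1\le j\le5p$. Write $s_j=\operatorname{rank}P_j$ and $P_{\le j}=\sum_{l\le j}P_l$.

Fix $j$ with $s_j\ge1$, and let $U_a=P_jT_aP_{\le j}$. Then
$$\sum_aU_aU_a^\top\preceq P_jSP_j\preceq2^jI,\qquad \sum_aU_a^\top U_a\preceq P_{\le j}SP_{\le j}\preceq2^jI.$$
Since $\mathbb E[\,|P_jh|\,|h|\,]\le\sqrt{s_js}$, inequalities (3) and (4) give
$$w_j:=\sum_a\|U_a\|_F^2=\mathbb E\Big[(P_jh)^\top\Big(\sum_ax_aU_a\Big)h\Big]\le4e^2p\sqrt{\kappa\,s\,s_j2^j}.$$

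The $T_a$ are symmetric, so $\operatorname{tr}S\le2\sum_jw_j$. Also $\sum_js_j2^j\le s+2\operatorname{tr}S$. Cauchy–Schwarz over the $5p+1$ values of $j$ yields
$$\operatorname{tr}S\le C\sqrt{\kappa p^3s\,(s+2\operatorname{tr}S)},$$
which implies the claim. ∎

We now attach random variables to the outliers. Diagonalize $M=\sum_i\mu_iu_iu_i^\top$, and let $g=\sum_i\varepsilon_i\sqrt{\mu_i}\,u_i$ with independent uniform signs $\varepsilon_i$. Then $|g|^2=\operatorname{tr}M$ and $\mathbb E[gg^\top\mid M,x]=M$. Hence $H=\mathbb E[(g\otimes x)(g\otimes x)^\top]$.

Fix $t\ge L$, and let $(\lambda_j,v_j)_{j\le r}$ be the eigenpairs of $H$ with $\lambda_j>t$. Define
$$f_j=\lambda_j^{-1/2}\,v_j^\top(g\otimes x),\qquad V_j=\mathbb E[f_j\,gx^\top].$$
Then $\operatorname{vec}V_j=\sqrt{\lambda_j}\,v_j$. Since $\lambda_j\ge1$, the vector $f=(f_1,\dots,f_r)$ satisfies
$$\mathbb Eff^\top=I_r,\qquad |f|^2\le|g|^2|x|^2,\qquad Q_t=\sum_j\operatorname{vec}(V_j)\operatorname{vec}(V_j)^\top.\tag{5}$$

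**Proof of Theorem 4.3, first inequality.** The vector $h=(g,f)/\sqrt2$ has dimension $m+r\le2mn$. It satisfies $\mathbb Ehh^\top\preceq I$ and $|h|^2\le\beta(1+|x|^2)^{d+1}$, so Lemma A.4 applies. The off-diagonal blocks of the matrices $\mathbb E[x_ahh^\top]$ contribute $\frac12\sum_j\|V_j\|_F^2=\frac12\operatorname{tr}Q_t$ to the sum in that lemma. By the choice of $L$,
$$\operatorname{tr}Q_t\le\tfrac12L(m+r).$$
Since $Lr\le tr\le\operatorname{tr}Q_t$, we obtain
$$\operatorname{tr}Q_t\le Lm,\qquad r\le Lm/t\le m.\tag{6}$$
∎

### A.4 The Outliers Determine the Error

**Proof of Theorem 4.3, second inequality.** Write $Q=Q_t$. By duality, it suffices to bound $\langle\Delta-Q^\Gamma,B\rangle$ for symmetric $B$ with $\|B\|\le1$.

Set $s=\sqrt{nt/L}\ge\sqrt n$. Split $B^\Gamma=U+R$ spectrally, where $U$ contains the eigenvalues of absolute value greater than $s$. Then
$$\|R\|\le s,\qquad R^2\preceq(B^\Gamma)^2,\qquad |U|\preceq(B^\Gamma)^2/s.$$
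By Lemma A.1, $\operatorname{tr}_2((B^\Gamma)^2)=\operatorname{tr}_2(B^2)\preceq nI$. Therefore
$$\operatorname{tr}_2(R^2)\preceq nI,\qquad \operatorname{tr}_2|U|\preceq\frac nsI,\qquad \|U\|_1\le\frac{mn}s.$$
Item 3 of Lemma A.1, applied to the positive and negative parts of $U$, gives $\|U^\Gamma\|\le n/s$. Hence
$$\|R^\Gamma\|=\|B-U^\Gamma\|\le1+n/s\le2s.$$

Because $\Delta^\Gamma=\Delta$, we have
$$\langle\Delta-Q^\Gamma,B\rangle=\langle\Delta-Q,B^\Gamma\rangle=\langle\Delta-Q,U\rangle+\langle\Delta,R\rangle-\langle Q,R\rangle.$$
We bound the three terms in absolute value.

- The matrix $\Delta-Q=(H-Q)-\hat H$ is a difference of positive semidefinite matrices of norm at most $t$. So the first term is at most $tmn/s$.
- The second term is at most $Lms$, by Lemma A.3.
- The third term is at most $s\operatorname{tr}Q\le Lms$, by (6).

The total is $tmn/s+2Lms=3m\sqrt{nLt}$. ∎

### A.5 Descent to a Smaller Instance

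For symmetric $S$, write $\mathcal E_k(S)=\operatorname{tr}(|S|-(k-1)I)_+$. By Lidskii's inequality, $\mathcal E_k$ is $1$-Lipschitz in trace norm.

Suppose $r\ge1$. By (5), the pair $(ff^\top,x)$ is already normalized, and it satisfies (P) and (G) with parameters $\kappa$, $\beta$ and $d+1$. We call it the *derived pair at level $t$* and denote its error by $\Delta'$. Its output dimension is $r\le m$, so its parameter $L'$ is $O_d(L)$. In particular, the derived pairs of a tame sequence are tame. If $r=0$, we set $\mathcal E_k(\Delta')=0$.

**Lemma A.5.** Let $D=\operatorname{tr}_2Q_t$. For every $k\ge1$,
$$\operatorname{tr}(D-kI)_+\le\mathcal E_k(\Delta'),\qquad \mathcal E_{k+1}(Q_t^\Gamma)\le2n\,\mathcal E_k(\Delta').$$

*Proof.* Let $Z=\mathbb E[g(f\otimes x)^\top]\in\mathbb R^{m\times rn}$, so that $D=\sum_jV_jV_j^\top=ZZ^\top$. For a unit vector $u$ we have $\mathbb E(u^\top g)^2\le1$. Cauchy–Schwarz then gives $(u^\top Zw)^2\le\mathbb E(w^\top(f\otimes x))^2$ for all $w$. Thus
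$$Z^\top Z\preceq\mathbb E[ff^\top\otimes xx^\top]\preceq I+\Delta'.$$
The first claim follows, because $ZZ^\top$ and $Z^\top Z$ have the same nonzero eigenvalues.

For the second claim, $\pm Q_t^\Gamma\preceq D\otimes I$ gives $\operatorname{tr}(\pm Q_t^\Gamma-kI)_+\le n\operatorname{tr}(D-kI)_+$. Add these two inequalities. ∎

**Proof of (1).** Put $a_k=1/(3^k-1)$. We use induction on $k$, for all $d$ simultaneously. From now on, constants may depend on $k$ and $d$.

For $k=1$, note that $\|Q_L^\Gamma\|_1\le\sqrt{mn}\,\|Q_L\|_F\le Lm\sqrt{mn}$. Theorem 4.3 gives $\|\Delta\|_1\le4Lm\sqrt{mn}$, which is (1).

For $k\ge2$, let $\theta=m/n^k$ and $\tau=\theta^{2a_k}$. Since $\theta\ge n^{-k}$ and $2ka_k\le1$, we have $\tau\ge1/n$. We may therefore take $t=L\tau n$, and (6) gives $r\le m/(\tau n)$. By Theorem 4.3, Lemma A.5 and the induction hypothesis,
$$\frac{\mathcal E_k(\Delta)}{mn}\le3L\sqrt\tau+\frac2m\,\mathcal E_{k-1}(\Delta')\le3L\sqrt\tau+\frac{CL}\tau\Big(\frac\theta\tau\Big)^{a_{k-1}}.$$
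Since $a_{k-1}=a_k(3+2a_{k-1})$, both terms are $O(L\theta^{a_k})$. ∎

**Proof of convergence for $m=o(n^k)$.** We must remove the factor $L$ from the threshold, which we do by first improving (6).

Put $\eta=a_k/2\le1/4$, and let $Q^\circ$ be the outlier part above $t=n^{1-\eta}$. Tameness and Theorem 4.3 give $\|\Delta-(Q^\circ)^\Gamma\|_1=o(mn)$. The rank $r^\circ$ of $Q^\circ$ is at most $Lmn^{\eta-1}$. By Lemma A.5 and (1) for the derived pair,
$$\operatorname{tr}Q^\circ\le km+CL\,r^\circ n\Big(\frac{r^\circ}{n^k}\Big)^{a_k}\le km+m\,n^{\eta-(1-\eta)a_k+o(1)}\le(k+1)m$$
for large $n$.

Now fix a constant $\tau>0$, and let $Q=Q_{\tau n}$. For large $n$ we have $\|Q^\circ-Q\|_F^2\le\tau n\operatorname{tr}Q^\circ$. Hence
$$\|\Delta-Q^\Gamma\|_1\le o(mn)+\sqrt{mn}\,\|Q^\circ-Q\|_F\le\big(\sqrt{(k+1)\tau}+o(1)\big)mn.$$
The rank of $Q$ satisfies $r\le(k+1)m/(\tau n)=o(n^{k-1})$.

We again use induction on $k$. If $k=1$, then $Q=0$ for large $n$. If $k\ge2$, the induction hypothesis for the derived pair at level $\tau n$ gives $\mathcal E_{k-1}(\Delta')=o(rn)=o(m)$. In both cases $\mathcal E_k(Q^\Gamma)=o(mn)$, using Lemma A.5 when $k\ge2$. Thus $\limsup\mathcal E_k(\Delta)/(mn)\le\sqrt{(k+1)\tau}$. Let $\tau\to0$. ∎

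### A.6 Symmetry of the Spectrum

**Proof of Theorem 4.1, direct part.** Theorem 4.2 with $k=2$ gives tightness and the support. It remains to prove symmetry.

Take $t=n/(L\log^2n)$, which exceeds $L$ for large $n$. Theorem 4.3 and (6) give
$$\|\Delta-Q_t^\Gamma\|_1\le\frac{3mn}{\log n},\qquad r\le\frac mn\,L^2\log^2n\le n^{o(1)}.$$
Let $D=\operatorname{tr}_2Q_t$. By Lemma A.5 and (1) with $k=1$,
$$\operatorname{tr}(D-I)_+\le CL\,rn\sqrt{r/n}\le m\,n^{-1/2+o(1)}.$$
So the spectral projection $\Pi$ of $D$ for $[0,2]$ has corank $o(m)$. Put
$$S=(\Pi\otimes I)\,Q_t^\Gamma\,(\Pi\otimes I).$$
By the stability fact, $S$ and $\Delta$ have the same limit laws. By Lemma A.1, $\|S\|\le2$, and $S$ is the map
$$Y\mapsto\sum_{j\le r}(\Pi V_j)Y^\top(\Pi V_j).$$
Also $\|\Pi V_j\|^2\le\|\Pi D\Pi\|\le2$.

Fix an odd $q$. Then $S^q$ is a sum of $r^q$ maps of the form $Y\mapsto UY^\top U'$, where $U,U'$ are $m\times n$ matrices of norm at most $2^{q/2}$. The trace of such a map is $\sum_{i,a}U_{ia}U'_{ia}$, which is at most $2^qm$ in absolute value. Therefore
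$$\frac{|\operatorname{tr}S^q|}{mn}\le\frac{(2r)^q}n\to0.$$
Every limit law thus has compact support and vanishing odd moments, so it is symmetric. ∎

## B Sharpness

This appendix proves the converse parts of Theorems 4.1 and 4.2. Throughout, $x\sim\mathcal N(0,I_n)$, the loss is half the squared error, and there is no damping. We first use polynomial activations and then replace them by ReLUs.

**Every symmetric law occurs.** Let $\nu$ be a symmetric law on $[-1,1]$, and let $\xi\sim\nu$. Let $T\in[0,1]$ satisfy $\Pr[T>s]=\Pr[|\xi|>s]^{1/2}$. The minimum of two independent copies of $T$ then has the law of $|\xi|$. Choose $t_1,\dots,t_n\in[0,1]$ whose empirical laws converge to the law of $T$.

Define $K_{ij}=\min(t_i,t_j)$ for $i\ne j$, and $K_{ii}=1$. This is the Gram matrix of the functions $\mathbf 1_{[0,t_i]}$ plus a nonnegative diagonal. So $K=W_2^\top W_2$ for some $W_2$.

Consider the network $x\mapsto W_2\,\phi(Wx)$ at $W=I$, with $\phi(z)=z^2/2$. Its first layer has $M=\operatorname{diag}(x)K\operatorname{diag}(x)$. Hence $\mathbb EM=I$ and $\operatorname{tr}M=|x|^2$, and the sequence is tame. Wick's formula gives
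$$\Delta_{(i,a),(j,b)}=K_{ij}\,(\delta_{ia}\delta_{jb}+\delta_{ib}\delta_{ja}).$$
For $i<a$, the span of $e_i\otimes e_a$ and $e_a\otimes e_i$ is invariant, with eigenvalues $\pm\min(t_i,t_a)$. These account for all but $n$ of the $n^2$ eigenvalues, so the limit law is $\nu$.

**The threshold $n^k$ is exact.** Fix $\gamma\in(0,1)$ with $\gamma^k/k!<\alpha$, and let $n_0=\lfloor\gamma n\rfloor$. The Hermite polynomials of total degree $k$ in $x_1,\dots,x_{n_0}$ span a space of dimension $m=\binom{n_0+k-1}k$, and $m\le\alpha n^k$ for large $n$. Since the tensors $w^{\otimes k}$ span all symmetric tensors, this space has a basis $g_i=\mathrm{He}_k(w_i^\top x)$ with unit vectors $w_i$.

The network $\sum_i\phi(w_i^\top x)$ with $\phi'=\mathrm{He}_k$ has $M=gg^\top$. After whitening and an orthogonal change of coordinates in $\mathbb R^m$, the vector $g$ becomes the standard orthonormal Hermite basis $\tilde g$. In particular $|\tilde g|^2\le C_km(1+|x|^2)^k$, so the sequence is tame.

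Among the entries of $\tilde g$ are the monomials $x^S=\prod_{a\in S}x_a$ with $S\subseteq[n_0]$ and $|S|=k$. Let $e_S$ denote the corresponding coordinate vector. For $T\subseteq[n_0]$ with $|T|=k+1$, put
$$v_T=\frac1{\sqrt{k+1}}\sum_{a\in T}e_{T\setminus\{a\}}\otimes e_a.$$
These vectors are orthonormal, and $v_T^\top(\tilde g\otimes x)=\sqrt{k+1}\prod_{a\in T}x_a$. Therefore $v_T^\top\tilde Hv_{T'}=(k+1)\delta_{TT'}$. By the min–max principle, at least
$$\binom{n_0}{k+1}\sim\frac\gamma{k+1}\,mn$$
eigenvalues of $\tilde H$ are at least $k+1$.

**Realization with ReLUs.** In both examples $\phi'$ is a polynomial, say of degree $k$. For an integer $R$, let $\phi_R$ interpolate $\phi$ linearly on a grid of mesh $1/R$ in $[-R,R]$, and let it be constant on each side outside this interval. Then $\phi_R(z)=\psi(\mathrm{ReLU}(z+R))$, where $\psi$ is a constant plus a finite linear combination of shifted ReLUs. Replacing $\phi$ by $\phi_R$ thus gives a ReLU network with two hidden layers and the same first weight matrix.

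Almost everywhere, $|\phi_R'(z)-\phi'(z)|\le C_k(1+|z|)^{k+1}/R$. So for fixed $n$, both $H$ and $\mathbb EM$ converge to their previous values as $R\to\infty$. For $R=R(n)$ large enough, $\Delta$ changes by at most $1/n$ in spectral norm, and (G) holds with $d=k+1$ and $\beta$ polynomial in $n$. ∎

## C Proof for the Training Set

We show that every sample Hessian is close to the population Hessian of some other output Hessian $M^*$. The results of Section 4 apply to $M^*$ because they allow it to be arbitrary.

A log-Sobolev inequality with constant $\kappa$ implies the Poincaré inequality with the same constant. It also implies that every $\Lambda$-Lipschitz function $F$ of independent copies of $x$ satisfies
$$\Pr[F\ge\mathbb EF+u]\le\exp\big(-u^2/(2\kappa\Lambda^2)\big)\tag{7}$$
(Ledoux, 2001, Chapter 5).

**Lemma C.1.** Let $x$ have log-Sobolev constant $\kappa\ge1$ and satisfy $\mathbb Exx^\top\preceq I$. Let $0<\epsilon<1/2$, $n\ge C\kappa\epsilon^{-2}$ and $N\ge C\kappa\epsilon^{-5}m(m+n)$. With probability at least $1-3\exp(-\epsilon^2nN/(16\kappa))$, both of the following hold.

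1. $\|\mathbb E_Nxx^\top-\mathbb Exx^\top\|_1\le C\epsilon n$.
2. For all $M_1,\dots,M_N\succeq0$ of trace at most $1$, there is a measurable function $M^*(x)\succeq0$ of trace at most $1$ with
$$\|\mathbb E_N[M\otimes xx^\top]-\mathbb E[M^*\otimes xx^\top]\|_1\le C\epsilon n,\qquad \|\mathbb E_NM-\mathbb EM^*\|_1\le C\epsilon.$$

*Proof.* **Truncation.** Let $y$ be the projection of $x/\sqrt n$ onto the unit ball, and let $w=(|x|/\sqrt n-1)_+$. Then $\|xx^\top/n-yy^\top\|_1=2w+w^2$. Since $\mathbb E|x|\le\sqrt n$, we have $\mathbb Ew^2\le\operatorname{Var}(|x|)/n\le\epsilon^2$.

The function $(\mathbb E_Nw^2)^{1/2}$ of the sample is $(nN)^{-1/2}$-Lipschitz and has mean at most $\epsilon$. The function $\|\mathbb E_Nyy^\top-\mathbb Eyy^\top\|_1$ is $2(nN)^{-1/2}$-Lipschitz. By comparison with the Frobenius norm, its mean is at most $\sqrt{n/N}\le\epsilon$. By (7), each of these functions is at most $2\epsilon$ outside an event of probability $\exp(-\epsilon^2nN/(8\kappa))$.

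This proves item 1. It also reduces item 2 to the corresponding statement for $yy^\top$, with error $C\epsilon$.

**Duality.** Let $\Phi(x)=yy^\top\oplus1$, a matrix of size $n+1$ with $\|\Phi\|_1\le2$ and $\|\Phi\|_F^2\le2$. Let $\mathcal Z$ be the convex set of all matrices $\mathbb E[M^*\otimes\Phi]$ with $M^*$ as in item 2. Since $M\otimes\Phi$ is the direct sum of $M\otimes yy^\top$ and $M$, it suffices to show that every $\rho=\mathbb E_N[M\otimes\Phi]$ has trace-norm distance at most $12\epsilon$ from $\mathcal Z$.

For symmetric $B$ with $\|B\|\le1$, define
$$\varphi_B(x)=\max_{|u|\le1}\,\langle B,uu^\top\otimes\Phi(x)\rangle.$$
This function takes values in $[0,2]$ and is $2/\sqrt n$-Lipschitz. Maximizing over $M^*(x)$ pointwise shows that the support function of $\mathcal Z$ at $B$ is $\mathbb E\varphi_B$. Hence
$$\operatorname{dist}(\rho,\mathcal Z)=\max_{\|B\|\le1}\big(\langle B,\rho\rangle-\mathbb E\varphi_B\big)\tag{8}$$
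for every symmetric $\rho$.

**A finite family of tests.** Let $N_0=\lceil2m(n+1)/\epsilon^2\rceil$, so that $2N_0/N\le\epsilon$. Fix an $\epsilon$-net of the unit ball of $\mathbb R^m$ with at most $(3/\epsilon)^m$ points. A *code* $\omega$ consists of sample indices $i_1\le\dots\le i_{N_0}$ and net points $u_1,\dots,u_{N_0}$. By the assumptions on $n$ and $N$, the number of codes is at most
$$4^N(3/\epsilon)^{mN_0}\le\exp\big(\epsilon^2nN/(16\kappa)\big).$$
Put $\rho_\omega=\frac1{N_0}\sum_lu_lu_l^\top\otimes\Phi(x_{i_l})$. Let $B_\omega$ attain the maximum in (8) for $\rho_\omega$, chosen as a measurable function of $\rho_\omega$.

Fix a code and condition on the samples that it lists. This fixes $B_\omega$ and leaves the other samples independent. The listed samples contribute at most $\epsilon$ to $\mathbb E_N\varphi_{B_\omega}$. The contribution of the others is $2(nN)^{-1/2}$-Lipschitz and has mean at most $\mathbb E\varphi_{B_\omega}$, where this expectation is over a fresh $x$. By (7) and a union bound,
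$$\mathbb E_N\varphi_{B_\omega}\le\mathbb E\varphi_{B_\omega}+2\epsilon\quad\text{for all codes }\omega,\tag{9}$$
outside an event of probability $\exp(-\epsilon^2nN/(16\kappa))$.

**Compression.** Now let the $M_i$ be arbitrary. Diagonalizing them expresses $\rho$ as a convex combination of matrices $uu^\top\otimes\Phi(x_i)$ with $|u|\le1$. An average of $N_0$ independent draws from this combination has mean squared Frobenius distance at most $2/N_0$ from $\rho$. So some such average is within $\sqrt{2m(n+1)/N_0}\le\epsilon$ of $\rho$ in trace norm.

Rounding its vectors to the net costs at most $4\epsilon$. This gives a code $\omega$ with $\|\rho-\rho_\omega\|_1\le5\epsilon$. Since $\langle B_\omega,\rho\rangle\le\mathbb E_N\varphi_{B_\omega}$, equations (8) and (9) yield
$$\operatorname{dist}(\rho,\mathcal Z)\le5\epsilon+\langle B_\omega,\rho_\omega\rangle-\mathbb E\varphi_{B_\omega}\le10\epsilon+\mathbb E_N\varphi_{B_\omega}-\mathbb E\varphi_{B_\omega}\le12\epsilon.$$
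∎

**Proof of Theorem 5.1.** Normalize each $x\in\mathcal F$ by $(\mathbb Exx^\top+\lambda I)^{-1/2}$. For each fixed $\epsilon=1/j$ with $j\ge3$, take a union bound over $\mathcal F$ in Lemma C.1. Since $\log|\mathcal F|=o(nN)$, the failure probabilities are summable in $n$. By Borel–Cantelli, almost surely the conclusions of the lemma hold for all $x\in\mathcal F$ with some sequence $\epsilon=\epsilon_n\to0$.

Take any admissible choices of $x$, $M_i$ and $A$, and replace $M_i$ by $A^{-1/2}M_iA^{-1/2}$. Then $\mathbb E_NM\preceq I$. Applying the lemma to $M_i/(Km)$ and rescaling gives $M^*$ with $\operatorname{tr}M^*\le Km$ and $\|\mathbb E_NM-\mathbb EM^*\|_1=o(m)$. The lemma also shows that
$$R_N=\mathbb E_N[M\otimes xx^\top]-\mathbb E_NM\otimes\mathbb E_Nxx^\top\quad\text{and}\quad R^*=\mathbb E[M^*\otimes xx^\top]-\mathbb EM^*\otimes\mathbb Exx^\top$$
differ by $o(mn)$ in trace norm.

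Let $A^*=I+(\mathbb EM^*-I)_+$. Then $A^*\succeq\mathbb EM^*$ and $\|A^*-I\|_1=o(m)$. In both cases of the theorem $m$ is at most polynomial in $n$, so the pair $(M^*,x)$ with normalizers $A^*$ and $I$ is tame. Its relative error is
$$\Delta^*=(A^*\otimes I)^{-1/2}R^*(A^*\otimes I)^{-1/2}.$$

Finally, $\Delta_N$ has the same eigenvalues as $(I\otimes X')^{-1/2}R_N(I\otimes X')^{-1/2}$, where $X'=I+\mathbb E_Nxx^\top-\mathbb Exx^\top$ satisfies $\|X'-I\|_1=o(n)$. By the stability fact, tightness and limit laws pass from $\Delta^*$ to $R^*$, then to $R_N$, and then to $\Delta_N$. Theorems 4.1 and 4.2, applied to $\Delta^*$, complete the proof. ∎
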